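# An Elementary Convergence Proof for Online Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionary learning fits to a data distribution a set of atoms over which signals have sparse approximations. Mairal, Bach, Ponce and Sapiro showed that, along the iterates of their online algorithm, the expected and surrogate costs converge almost surely to a common limit and the dictionaries approach the set of stationary points. We give a short, self-contained proof of this theorem. It treats the surrogate functions as vectors of a Euclidean space, and its only probabilistic estimate is the variance of a sum of orthogonal vectors. It uses no martingale convergence theorem, no empirical process theory, no bound on the distance between successive dictionaries, and no Lipschitz property of the sparse codes.

## 1. Introduction

Signals such as image patches can often be approximated by combining a few columns of a matrix, called a *dictionary*, that has been fitted to the data (Olshausen and Field, 1997; Elad and Aharon, 2006). For large training sets, a standard way of fitting it is the online algorithm of Mairal et al. (2010). Each new signal is encoded on the current dictionary, and the next dictionary $\mathbf D_t$ minimizes a quadratic *surrogate* $\hat f_t$ built from all the codes obtained so far.

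The main theorem of that work (its Propositions 3 and 4) concerns the expected cost $f$, which is not convex. Under three assumptions, it asserts that almost surely $\hat f_t(\mathbf D_t)$ and $f(\mathbf D_t)$ converge to the same limit, and that the distance from $\mathbf D_t$ to the stationary points tends to zero. Our purpose is to prove all of this from first principles.

The original proof passes from $\hat f_t$ to $f$ through the empirical cost. It controls this cost with the Donsker and Glivenko–Cantelli theorems (van der Vaart, 1998) and applies the convergence theorem for quasi-martingales (Fisk, 1965). It then closes the gap between the surrogate and empirical costs with the stability estimate $\mathbf D_{t+1}-\mathbf D_t=O(1/t)$. Later analyses also go through the empirical cost, in wider settings: general surrogates (Mairal, 2013; Razaviyayn et al., 2016), inexact ones (Mensch et al., 2018), and dependent data (Lyu et al., 2020; Lyu, 2022). Razaviyayn et al. (2016) give a particularly short limit-point argument, but it rests on a separate lemma that closes the same gap, and it requires each individual surrogate to be strongly convex.

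Another line of work applies stochastic approximation theory to the coefficients of the surrogates (Delyon et al., 1999; Cappé and Moulines, 2009; Dieuleveut et al., 2025). The almost sure result of Cappé and Moulines (2009) requires a smooth minimizer map and a nowhere dense set of critical values, and neither is assumed here. We borrow the finite-dimensional viewpoint of these papers, but none of their convergence theorems.

Sections 2 and 3 recall the problem and the algorithm. The proof is in Section 4, and Section 5 records some extensions.

### 1.1 Contributions

The proof is shorter than earlier ones for three reasons.

- We compare $\hat f_t$ with an average of *expected* surrogates, and the empirical cost never appears. Both functions are quadratic, so a variance computation bounds their difference uniformly. This removes empirical process theory.
- We follow the running mean of the numbers $f(\mathbf D_t)$. On almost every sample path it decreases up to summable errors. This removes quasi-martingales.
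- We identify the limit points of the *functions* $\hat f_t$, which move slowly because they are averages. This removes the stability estimate on the dictionaries. Strict convexity is used once, at the end, to say that a limit function has only one minimizer.

### 1.2 Notation

For matrices, $\langle\mathbf U,\mathbf V\rangle\triangleq\operatorname{Tr}(\mathbf U^T\mathbf V)$, and $\|\cdot\|_F$ is the associated norm. The columns of $\mathbf D\in\mathbb R^{m\times k}$ are $\mathbf d_1,\dots,\mathbf d_k$, and $\mathbf D_\Lambda$ consists of those with index in $\Lambda$. A *limit point* of a sequence is the limit of one of its subsequences.

## 2. Problem Statement

Fix $\lambda>0$ and a distribution $p$ on $\mathbb R^m$. The loss of a dictionary $\mathbf D$ on a signal $\mathbf x$ is

$$
\ell(\mathbf x,\mathbf D)\triangleq\min_{\boldsymbol\alpha\in\mathbb R^k}\ \tfrac12\|\mathbf x-\mathbf D\boldsymbol\alpha\|_2^2+\lambda\|\boldsymbol\alpha\|_1 . \tag{1}
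$$

We write $\boldsymbol\alpha^\star(\mathbf x,\mathbf D)$ for a minimizer, called the *code* of $\mathbf x$. The goal is to minimize the expected cost

$$
f(\mathbf D)\triangleq\mathbb E_{\mathbf x\sim p}[\ell(\mathbf x,\mathbf D)]
\quad\text{over}\quad
\mathcal C\triangleq\{\mathbf D\in\mathbb R^{m\times k}:\ \|\mathbf d_j\|_2\le 1\text{ for all }j\}.
$$

A point $\mathbf D_\infty\in\mathcal C$ is *stationary* if $f$ is differentiable there and $-\nabla f(\mathbf D_\infty)$ lies in the normal cone of $\mathcal C$, that is,

$$
\langle\nabla f(\mathbf D_\infty),\mathbf D-\mathbf D_\infty\rangle\ge0\quad\text{for all }\mathbf D\in\mathcal C .
$$

## 3. Online Dictionary Learning

We now describe the algorithm and the space in which we study it.

### 3.1 Algorithm Outline

Freezing the code of $\mathbf x$ on $\mathbf D$ gives a quadratic function of a new dictionary $\mathbf U$:

$$
q_{\mathbf x,\mathbf D}(\mathbf U)\triangleq\tfrac12\|\mathbf x-\mathbf U\boldsymbol\alpha^\star(\mathbf x,\mathbf D)\|_2^2+\lambda\|\boldsymbol\alpha^\star(\mathbf x,\mathbf D)\|_1 .
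$$

> **Algorithm 1** (Mairal et al., 2010). Fix $\mathbf D_0\in\mathbb R^{m\times k}$. For $t=1,2,\dots$:
>
> 1. Draw $\mathbf x_t\sim p$, independently of the past.
> 2. Set $\boldsymbol\alpha_t\triangleq\boldsymbol\alpha^\star(\mathbf x_t,\mathbf D_{t-1})$ and $q_t\triangleq q_{\mathbf x_t,\mathbf D_{t-1}}$.
> 3. Let $\mathbf D_t$ minimize $\hat f_t\triangleq\frac1t\sum_{i=1}^tq_i$ over $\mathcal C$.

Ties in Eq. (1) and in step 3 are broken by any fixed Borel rule, so $\mathbf D_t$ is a measurable function of $\mathbf x_1,\dots,\mathbf x_t$. The quadratic part of $\hat f_t(\mathbf D)$ is $\frac1{2t}\operatorname{Tr}(\mathbf D\mathbf A_t\mathbf D^T)$, where $\mathbf A_t\triangleq\sum_{i=1}^t\boldsymbol\alpha_i\boldsymbol\alpha_i^T$.

### 3.2 Surrogates as Vectors

Let $\mathcal B$ be a bounded open ball containing $\mathcal C$ and $\mathbf D_0$. Let $\mathcal Q$ be the finite-dimensional space of polynomials of degree at most two on $\mathbb R^{m\times k}$. We give $\mathcal Q$ the Euclidean norm of the coefficients, multiplied by a constant large enough that

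$$
|q(\mathbf D)|\le\|q\|\quad\text{and}\quad\|\nabla q(\mathbf D)\|_F\le\|q\|\qquad\text{for all }q\in\mathcal Q,\ \mathbf D\in\mathcal B. \tag{2}
$$

Thus $q$ is $\|q\|$-Lipschitz on $\mathcal B$, and convergence in $\mathcal Q$ implies uniform convergence on $\mathcal B$.

## 4. Convergence Analysis

The proof uses compactness and the basic theorems of integration. Several of its steps are known, and we prove them in full where they occur. The one-step inequality in Lemma 1 and the tangency argument that ends Theorem 4 come from Mairal et al. (2010). Once summed, that inequality is the familiar fact that the follow-the-leader strategy (see Cesa-Bianchi and Lugosi, 2006) has nonnegative regret. Proposition 2 is a case of the argument of Danskin (1967). The windows $[t,(1+\delta)t]$ in Proposition 3 are a classical Tauberian device (Hardy, 1910), and they take the place of the lemma on positive sums in Mairal et al. (2010).

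### 4.1 Assumptions

We keep the labels of Mairal et al. (2010). Each assumption below is theirs or a weakening of it.

**(A) The distribution $p$ has compact support $K$.**

Comparing with $\boldsymbol\alpha=0$ in Eq. (1) gives $\lambda\|\boldsymbol\alpha^\star(\mathbf x,\mathbf D)\|_1\le\frac12\|\mathbf x\|_2^2$. Hence there is a constant $M$ such that $\|q_{\mathbf x,\mathbf D}\|\le M$ for all $\mathbf x\in K$ and all $\mathbf D$. The same bound holds for $\hat f_t$ and for the *expected surrogate*

$$
\bar q_{\mathbf D}\triangleq\mathbb E_{\mathbf x}[q_{\mathbf x,\mathbf D}]\in\mathcal Q .
$$

By definition, $q_{\mathbf x,\mathbf D}\ge\ell(\mathbf x,\cdot)$, with equality at $\mathbf D$. Taking expectations,

$$
\bar q_{\mathbf D}\ge f\ \text{ everywhere},\qquad\bar q_{\mathbf D}(\mathbf D)=f(\mathbf D). \tag{3}
$$

On $\mathcal B$, the functions $f$ and $\ell(\mathbf x,\cdot)$ for $\mathbf x\in K$ therefore take values in $[0,M]$. Also, $f=\min_{\mathbf D}\bar q_{\mathbf D}$ is $M$-Lipschitz there.

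**(B) Almost surely, the smallest eigenvalue of $\frac1t\mathbf A_t$ has a positive lower limit.**

The original assumption asks for a fixed lower bound $\kappa_1>0$. We use only the consequence that every limit point of $(\hat f_t)$ in $\mathcal Q$ is strictly convex.

**(C) If $\mathbf D$ is an iterate or a limit point of the iterates, then Eq. (1) has a unique solution for every $\mathbf x\in K$.**

The original assumption is that $\mathbf D_\Lambda^T\mathbf D_\Lambda\succeq\kappa_2\mathbf I$ for some $\kappa_2>0$, where $\Lambda\triangleq\{j:|\mathbf d_j^T(\mathbf x-\mathbf D\boldsymbol\alpha^\star)|=\lambda\}$. It is imposed on the part of $\mathcal C$ that the algorithm explores, and the original proof applies it throughout $\mathcal C$, including at the limit points.

That assumption implies uniqueness. By strict convexity of the squared norm, all solutions have the same $\mathbf D\boldsymbol\alpha$, hence the same $\Lambda$. Differentiating in a nonzero coordinate shows that they are supported in $\Lambda$, and $\mathbf D_\Lambda$ is injective.

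We need (C) only so that $\nabla f$ exists. Section 5.1 gives the result without it.

### 4.2 Main Results

The central quantity is the running mean of the expected costs,

$$
\mu_t\triangleq\frac1t\sum_{i=1}^tf(\mathbf D_{i-1}).
$$

Our first lemma says that, up to a small error, $\hat f_t$ lies above $f$ while its minimum lies below $\mu_t$. It is the only probabilistic step.

**Lemma 1 [Two bounds on the surrogate].**
*Assume (A). There are random variables $\varepsilon_t\ge0$, with $\sum_t\varepsilon_t/t<\infty$ almost surely, such that for all $t\ge1$,*

$$
f\le\hat f_t+\varepsilon_t\ \text{ on }\mathcal B,\qquad\hat f_t(\mathbf D_t)\le\mu_t+\varepsilon_t . \tag{4}
$$

**Proof.** In the Euclidean space $\mathcal Q\times\mathbb R$, set

$$
\xi_t\triangleq\big(q_t-\bar q_{\mathbf D_{t-1}},\ \ \ell(\mathbf x_t,\mathbf D_{t-1})-f(\mathbf D_{t-1})\big),
\qquad
\varepsilon_t\triangleq\frac{M+\|\xi_1+\dots+\xi_t\|}{t}.
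$$

Each $\xi_t$ has mean zero given $\mathbf x_1,\dots,\mathbf x_{t-1}$, so $\mathbb E\langle\xi_i,\xi_t\rangle=0$ for $i<t$. Since $\|\xi_t\|\le3M$, we get $\mathbb E\|\xi_1+\dots+\xi_t\|^2\le9M^2t$, and so $\mathbb E[\varepsilon_t]\le4M/\sqrt t$. The sum $\sum_t\varepsilon_t/t$ thus has finite expectation, and is finite almost surely.

The first component of $\frac1t\sum_{i\le t}\xi_i$ is $\hat f_t-\frac1t\sum_{i\le t}\bar q_{\mathbf D_{i-1}}$. It is at least $-\varepsilon_t$ on $\mathcal B$ by Eq. (2), and at most $\hat f_t-f$ by Eq. (3). This is the first bound.

For the second, $\hat f_1(\mathbf D_1)\le M$, and for $t\ge2$ the choice of $\mathbf D_t$ gives

$$
t\hat f_t(\mathbf D_t)\le t\hat f_t(\mathbf D_{t-1})=(t-1)\hat f_{t-1}(\mathbf D_{t-1})+\ell(\mathbf x_t,\mathbf D_{t-1}).
$$

Summing, and then using the second component of $\sum_{i\le t}\xi_i$,

$$
t\hat f_t(\mathbf D_t)\le M+\sum_{i=1}^t\ell(\mathbf x_i,\mathbf D_{i-1})\le t\mu_t+t\varepsilon_t .\qquad\blacksquare
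$$

Next we check that $f$ has a gradient wherever the codes are unique.

**Proposition 2 [Differentiability of $f$].**
*Assume (A). Let $\mathbf D\in\mathcal B$ be such that Eq. (1) has a unique solution for every $\mathbf x\in K$. Then $\bar q_{\mathbf U}\to\bar q_{\mathbf D}$ as $\mathbf U\to\mathbf D$, and $f$ is differentiable at $\mathbf D$ with $\nabla f(\mathbf D)=\nabla\bar q_{\mathbf D}(\mathbf D)$.*

**Proof.** Fix $\mathbf x\in K$. As $\mathbf U\to\mathbf D$, the codes $\boldsymbol\alpha^\star(\mathbf x,\mathbf U)$ stay bounded, and by continuity of the objective in Eq. (1), each of their limit points is a solution for $\mathbf D$. Hence they converge to $\boldsymbol\alpha^\star(\mathbf x,\mathbf D)$, and $q_{\mathbf x,\mathbf U}\to q_{\mathbf x,\mathbf D}$. By dominated convergence, $h_{\mathbf U}\triangleq\bar q_{\mathbf D}-\bar q_{\mathbf U}$ tends to $0$ in $\mathcal Q$.

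By Eq. (3), $h_{\mathbf U}(\mathbf D)\le0$. For $\mathbf U\in\mathcal B$, Eqs. (2) and (3) then give

$$
0\le\bar q_{\mathbf D}(\mathbf U)-f(\mathbf U)=h_{\mathbf U}(\mathbf U)\le h_{\mathbf U}(\mathbf U)-h_{\mathbf U}(\mathbf D)\le\|h_{\mathbf U}\|\,\|\mathbf U-\mathbf D\|_F .
$$

So $f(\mathbf U)$ differs from the polynomial $\bar q_{\mathbf D}(\mathbf U)$ by $o(\|\mathbf U-\mathbf D\|_F)$. $\blacksquare$

We come to the main step: every limit of the surrogates touches $f$ from above at one of its own minimizers. Neither (B) nor (C) is needed for this.

**Proposition 3 [Limit points of the surrogates].**
*Assume (A). Almost surely, $\mu_t$ converges to a limit $\mu$, and every limit point $g$ of $(\hat f_t)$ in $\mathcal Q$ has the following properties:*

1. *$g\ge f$ on $\mathcal B$;*
2. *some minimizer $\mathbf D'$ of $g$ over $\mathcal C$ satisfies $g(\mathbf D')=f(\mathbf D')=\mu$.*

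**Proof.** Fix a sample path on which the conclusions of Lemma 1 hold. Chaining the two bounds of Eq. (4),

$$
\mu_{t+1}-\mu_t=\frac{f(\mathbf D_t)-\mu_t}{t+1}\le\frac{2\varepsilon_t}{t+1}.
$$

The upward steps of $\mu_t$ are therefore summable. Since $\mu_t\ge0$, so are its downward steps. Hence $\mu_t$ converges to some $\mu$, and

$$
\sum_t\frac{b_t}{t}<\infty,\qquad\text{where }b_t\triangleq\varepsilon_t+|f(\mathbf D_t)-\mu_t| .
$$

Let $g$ be a limit point of $(\hat f_t)$. We show that $g$ is also approached at times when $b_t$ is small. Fix $\delta>0$, and let $W_t$ be the set of integers in $[t,(1+\delta)t]$. It has at least $\delta t$ elements, so $\sum_{s\in W_t}1/s\ge\delta/(1+\delta)$, and

$$
\min_{s\in W_t}b_s\le\frac{1+\delta}{\delta}\sum_{s\ge t}\frac{b_s}{s}\ \xrightarrow[t\to\infty]{}\ 0 .
$$

On the other hand, for every $s\in W_t$,

$$
\|\hat f_s-\hat f_t\|=\Big\|\frac1s\sum_{i=t+1}^s(q_i-\hat f_t)\Big\|\le2M\delta .
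$$

Letting $t$ run through a subsequence with $\hat f_t\to g$, we obtain $\liminf_s\big(\|\hat f_s-g\|+b_s\big)\le2M\delta$. As $\delta$ is arbitrary, this lower limit is zero.

Since $\mathcal C$ is compact, there is thus a subsequence along which $\hat f_s\to g$, $b_s\to0$, and $\mathbf D_s$ tends to some $\mathbf D'\in\mathcal C$. By uniform convergence, $\mathbf D'$ minimizes $g$ over $\mathcal C$. From $b_s\to0$ we get $\varepsilon_s\to0$ and $f(\mathbf D')=\mu$. Passing to the limit in Eq. (4) gives $f\le g$ on $\mathcal B$ and $g(\mathbf D')\le\mu=f(\mathbf D')$, which proves both properties. $\blacksquare$

The theorem of Mairal et al. (2010) now follows.

**Theorem 4 [Convergence of the costs, and stationarity].**
*Assume (A) and (B). Almost surely:*

1. *$\hat f_t(\mathbf D_t)$ and $f(\mathbf D_t)$ both converge, and their difference tends to $0$.*

*If (C) also holds, then almost surely:*

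2. *the distance from $\mathbf D_t$ to the set of stationary points tends to $0$;*
3. *the distance from $-\nabla f(\mathbf D_t)$ to the normal cone of $\mathcal C$ at $\mathbf D_t$ tends to $0$.*

**Proof.** Fix a sample path on which the assumptions and Proposition 3 hold. The sequence $(\hat f_t,\mathbf D_t)$ is bounded in a finite-dimensional space. It therefore suffices to identify the limits along an arbitrary subsequence on which it converges, say to $(g,\mathbf D_\infty)$.

By uniform convergence, $\mathbf D_\infty$ minimizes $g$ over $\mathcal C$. By (B), $g$ is strictly convex, so $\mathbf D_\infty$ is the point $\mathbf D'$ of Proposition 3. Thus

$$
g\ge f\ \text{ on }\mathcal B,\qquad g(\mathbf D_\infty)=f(\mathbf D_\infty)=\mu . \tag{5}
$$

Both costs tend to $\mu$ along the subsequence. Since $\mu$ does not depend on the subsequence, this proves the first claim.

Under (C), $f$ is differentiable at $\mathbf D_\infty$ by Proposition 2. By Eq. (5), $\mathbf D_\infty$ minimizes $g-f$ on the open set $\mathcal B$, so $\nabla f(\mathbf D_\infty)=\nabla g(\mathbf D_\infty)$. As $\mathbf D_\infty$ minimizes $g$ over the convex set $\mathcal C$, it is stationary. This proves the second claim.

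Finally, Proposition 2 gives $\nabla f(\mathbf D_t)=\nabla\bar q_{\mathbf D_t}(\mathbf D_t)\to\nabla f(\mathbf D_\infty)$ along the subsequence, while $\nabla\hat f_t(\mathbf D_t)\to\nabla g(\mathbf D_\infty)$. These limits agree, and $-\nabla\hat f_t(\mathbf D_t)$ lies in the normal cone at $\mathbf D_t$. This proves the third claim. $\blacksquare$

## 5. Extensions to Matrix Factorization

The proof is now complete. This section notes two variants that follow from it.

### 5.1 Codes That Are Not Unique

Without (C), $f$ may fail to be differentiable. Stationarity can then be expressed with the generalized derivative of Clarke (1983),

$$
f^\circ(\mathbf D;\mathbf V)\triangleq\limsup_{\mathbf U\to\mathbf D,\ \tau\downarrow0}\frac{f(\mathbf U+\tau\mathbf V)-f(\mathbf U)}{\tau}.
$$

Under (A) and (B) alone, almost surely every limit point $\mathbf D_\infty$ of the iterates satisfies $f^\circ(\mathbf D_\infty;\mathbf D-\mathbf D_\infty)\ge0$ for all $\mathbf D\in\mathcal C$. To see this, take $g$ as in the proof of Theorem 4, and set $\mathbf V=\mathbf D-\mathbf D_\infty$ and $\mathbf U=\mathbf D_\infty-\tau\mathbf V$. Eq. (5), which did not use (C), gives

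$$
f^\circ(\mathbf D_\infty;\mathbf V)\ge\lim_{\tau\downarrow0}\frac{g(\mathbf D_\infty)-g(\mathbf D_\infty-\tau\mathbf V)}{\tau}=\langle\nabla g(\mathbf D_\infty),\mathbf V\rangle\ge0 .
$$

### 5.2 Other Regularizers and Constraint Sets

Section 4.2 uses only that $\mathcal C$ is nonempty, compact and convex, and that the penalty is continuous, nonnegative and keeps the codes bounded. One may therefore restrict the codes to a closed set containing $0$, and replace $\lambda\|\cdot\|_1$ by any continuous function $\psi\ge0$ on that set whose sublevel sets are bounded. The inequality $\psi(\boldsymbol\alpha^\star)\le\frac12\|\mathbf x\|_2^2+\psi(0)$ supplies the constant $M$, and the proofs are unchanged.

This covers non-negative sparse coding with $\lambda>0$, the elastic net, the group Lasso, and codes constrained to an $\ell_1$ ball. It also covers the elastic-net and fused-lasso constraints on the dictionary used for sparse principal component analysis.

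## 6. Conclusion

The convergence theorem for online dictionary learning reduces to the two inequalities of Eq. (4). They make the running mean of the costs nearly decreasing, and they force every limit of the surrogates to touch the expected cost from above at a minimizer. The auxiliary estimates of the original analysis, namely $\mathbf D_{t+1}-\mathbf D_t=O(1/t)$ and the Lipschitz continuity of $\nabla f$, are not needed. The argument does rely on independent samples and on a finite-dimensional space of surrogates. For general surrogates, dependent data or convergence rates, we refer to Mairal (2013), Lyu et al. (2020) and Lyu (2022).
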